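# A Short Proof of the Deception Space Theorem in Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who fits a behavior model to past attacks can be misled by an attacker who supplies some of those attacks. Butler, Nguyen, and Sinha determined how far this manipulation reaches in the Quantal Response model: the parameters that the defender can be made to learn form an interval, with endpoints given by two explicit equations. Their proof uses five lemmas and a cited monotonicity result. We give a short, self-contained proof with two steps. First, the attacker can spend any unused budget imitating the model that the defender is about to learn, which leaves the outcome unchanged. Second, once the budget is fully spent, learning amounts to inverting one fixed increasing function. The same argument covers small samples, including those for which an endpoint does not exist.

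## 1 Introduction

Defenders in security games often plan against a model of the attacker that is learned from data. In the *partial behavior deception* model [5], the defender estimates a Quantal Response (QR) parameter $\lambda$, while a deceptive attacker adds a bounded number of attacks to each step of the training set. The main theorem of Butler, Nguyen, and Sinha [1, Theorem 1] identifies all the estimates that this attacker can produce. It is the basis of their counter-deception method.

The obstacle in proving it is that the attacker chooses both where to attack and how often. The second choice changes the weights of the training steps, so different manipulations lead the defender to invert different functions of $\lambda$. The proof in [1] handles this by changing variables and solving two optimization problems for each $\lambda$.

Our *first contribution* is a proof that removes this obstacle at the outset. Attacks distributed according to the learned model do not move the estimate, so we may assume that the attacker exhausts its budget. The weights are then fixed, and the defender's equation becomes

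$$\text{a fixed increasing function of }\lambda\;=\;\text{the total utility of the recorded attacks.}$$

The right side ranges over an explicit interval, and the theorem follows. The proof needs only one-variable calculus and relies on no cited result.

Our *second contribution* is a by-product: a two-sided inequality that describes the deception space for arbitrary attack counts. It gives the low-data version of the theorem and shows exactly when that version has finite endpoints.

## 2 Related Work

**Deception in Security Games.** Nguyen, Sinha, and He [5] introduced the model studied here. The theorem is due to Butler, Nguyen, and Sinha [1], whose proof is the only earlier one we know. Like them, we start from the first-order condition of the learning problem and use the monotonicity of the attacker's utility in $\lambda$. They cite the latter fact from Nguyen et al. [6], who study an attacker that imitates a QR model in all of its attacks. In our argument, imitation serves only to fill the budget.

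**Data Poisoning.** Lu, Kamath, and Yu [3] test whether a given parameter is reachable by asking whether poisoned data can cancel the gradient of the clean data. Their general criterion involves a set of gradients that varies with the parameter, so the shape of the reachable set still has to be worked out. Suya et al. [7, Theorem 4.5] show that, for a convex hypothesis class, an optimal poisoning attack can use the full budget if each model has an admissible data distribution with zero gradient. Our padding step is the same idea, with QR supplying that distribution. What we add is its use to separate $\lambda$ from the data in the theorem of [1].

**Statistical Estimation.** For a fixed defense strategy, QR is a one-parameter exponential family. Observation 1 below is a standard fact about such families [9], and we include its short proof. Bounding a contaminated mean by moving the contamination to extreme values is also classical; see, for example, Horowitz and Manski [2].

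## 3 Preliminaries

### 3.1 Stackelberg Security Games (SSGs)

In an SSG [8], a defender spreads limited coverage over $T$ targets. The training data come from finitely many steps $m$. At step $m$ the coverage vector is $\mathbf{x}^m$, and an attack on target $i$ gives the attacker expected utility $u_i^m=U_i^a(x_i^m)$. For our purposes, these utilities can be any real numbers. We write

$$u^m_{\min}=\min_i u_i^m,\qquad u^m_{\max}=\max_i u_i^m .$$

The targets in [1] are sorted by utility, so these two values appear there as $U_1^a(x_1^m)$ and $U_T^a(x_T^m)$.

*Quantal Response.* Under QR [4] with parameter $\lambda\in\mathbb{R}$, the attack probabilities and the attacker's expected utility are

$$q_i(\mathbf{x}^m;\lambda)=\frac{e^{\lambda u_i^m}}{\sum_j e^{\lambda u_j^m}},\qquad U^a(\mathbf{x}^m;\lambda)=\sum_i q_i(\mathbf{x}^m;\lambda)\,u_i^m. \tag{1}$$

### 3.2 Partial Behavior Deception Model

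*Attack data.* At step $m$, non-deceptive attackers make $n_i^m\ge 0$ attacks on target $i$, for a total of $N^m=\sum_i n_i^m$. The deceptive attacker may add up to $fN^m$ attacks, where $f\ge 0$. A dataset $\mathbf{z}=\{z_i^m\}$ is therefore *feasible* if

$$z_i^m\ge n_i^m\quad\forall m,i,\qquad\qquad \sum_i z_i^m\le (f+1)N^m\quad\forall m. \tag{2}$$

We call a feasible dataset *full* if the second constraint is tight at every step. As in Theorem 1 of [1], the counts are real numbers. A step with $N^m=0$ carries no data, so we discard it.

*Learning.* A dataset $\mathbf{z}$ *induces* $\lambda$ if $\lambda$ maximizes, over $\mathbb{R}$, the log-likelihood

$$L_{\mathbf z}(\lambda)=\sum_{m,i}z_i^m\log q_i(\mathbf{x}^m;\lambda).$$

The *deception space* is the set of parameters induced by feasible datasets.

*Assumptions.* The theorem of [1] is set in the large-sample regime, where the non-deceptive attacks follow QR with some parameter $\lambda^{\text{true}}\in\mathbb{R}$:

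$$n_i^m=N^m q_i(\mathbf{x}^m;\lambda^{\text{true}})\quad\forall m,i. \tag{3}$$

We drop this assumption in Section 4.3. Throughout, we assume that $u^m_{\min}<u^m_{\max}$ for at least one step. This condition is implicit in [1]. Without it, the likelihood is constant and every $\lambda$ solves the endpoint equations, so their solutions cannot be unique.

## 4 Characterizing the Deception Space

### 4.1 Reduction to a Single Function

We measure everything by total attacker utility. Define

$$G(\lambda)=\sum_m N^mU^a(\mathbf{x}^m;\lambda),\qquad W(\mathbf{z})=\sum_{m,i}z_i^mu_i^m,$$

$$A=\sum_m N^mu^m_{\min},\qquad B=\sum_m N^mu^m_{\max}.$$

**Observation 1.** *The function $G$ is a strictly increasing bijection from $\mathbb{R}$ onto $(A,B)$. A feasible dataset $\mathbf z$ induces $\lambda$ if and only if*

$$\sum_{m,i}z_i^m\big[u_i^m-U^a(\mathbf{x}^m;\lambda)\big]=0. \tag{4}$$

**Theorem 1 (Butler, Nguyen, and Sinha [1]).** *Under (3), each of the equations*

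$$\sum_m N^m\big[U^a(\mathbf{x}^m;\lambda^{\text{true}})+fu^m_{\min}-(f+1)U^a(\mathbf{x}^m;\lambda^{\text{learnt}}_{\min})\big]=0, \tag{5}$$

$$\sum_m N^m\big[U^a(\mathbf{x}^m;\lambda^{\text{true}})+fu^m_{\max}-(f+1)U^a(\mathbf{x}^m;\lambda^{\text{learnt}}_{\max})\big]=0 \tag{6}$$

*has exactly one real solution, and the deception space is $[\lambda^{\text{learnt}}_{\min},\lambda^{\text{learnt}}_{\max}]$.*

The appendix gives complete proofs. In brief, padding lets us restrict attention to full datasets, for which (4) reads $(f+1)G(\lambda)=W(\mathbf z)$. The added attacks can contribute any amount from $fA$ to $fB$ to the right side. Hence $\lambda$ belongs to the deception space exactly when

$$\frac{W(\mathbf n)+fA}{f+1}\;\le\;G(\lambda)\;\le\;\frac{W(\mathbf n)+fB}{f+1}, \tag{7}$$

and inverting $G$ gives the theorem. The same inequality recovers the monotonicity in [1, Corollary 1] and tells the defender which true behaviors are compatible with an estimate.

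**Corollary 1.** *Assume (3), with $f$ and the totals $N^m$ fixed. Both endpoints in Theorem 1 are strictly increasing in $\lambda^{\text{true}}$. Moreover, a given $\lambda^{\text{learnt}}$ can be induced if and only if*

$$(f+1)G(\lambda^{\text{learnt}})-fB\;\le\;G(\lambda^{\text{true}})\;\le\;(f+1)G(\lambda^{\text{learnt}})-fA.$$

### 4.2 Comparison with the Original Proof

Both proofs are elementary, and both use the first-order condition and monotonicity. The table shows what happens to the remaining parts of the original argument.

| Step in [1] | Counterpart here |
|---|---|
| Lemma 3 rewrites the problem in terms of attack frequencies and reciprocal totals. | No change of variables is made. |
| Lemmas 4 and 5 maximize and minimize the left side of (4) for each $\lambda$, first over frequencies and then over totals. | Padding fixes the totals. Only the range of a weighted average remains, and it does not depend on $\lambda$. |
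| A continuity argument in the data and Lemma 6 show that the inducible parameters form an interval. | This is immediate from (7). |
| Lemma 7 finds a root of each of the two optimal-value functions and excludes all parameters outside those roots. | One function, $G$, is inverted. |

### 4.3 The Low-Data Setting

With few attacks, (3) generally fails. Section 4.3 of [1] treats this case by replacing $U^a(\mathbf{x}^m;\lambda^{\text{true}})$ with the empirical mean utility $\sum_i n_i^mu_i^m/N^m$. Our derivation of (7) does not use (3), so it already covers this setting. It also identifies two boundary cases that need a separate statement.

**Corollary 2.** *For arbitrary counts $\mathbf n$, the deception space consists of the real $\lambda$ satisfying (7). If $A<W(\mathbf n)<B$, Theorem 1 holds with the empirical mean utilities in place of $U^a(\mathbf{x}^m;\lambda^{\text{true}})$. If $W(\mathbf n)=B$ (respectively $A$), the space is a closed half-line unbounded above (respectively below) when $f>0$, and is empty when $f=0$.*

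The boundary cases occur when all non-deceptive attacks hit best targets, or all of them hit worst targets.

## 5 Conclusion

A deceptive attacker loses no options by spending its whole budget, because it can always imitate the model it wants the defender to learn. After this reduction, the deception space is the preimage of an explicit interval under one increasing function. This proves the theorem of Butler, Nguyen, and Sinha together with its low-data version.

## Appendix

### Proof of Observation 1

*Proof.* By (1), we have $\frac{d}{d\lambda}\log q_i(\mathbf{x}^m;\lambda)=u_i^m-U^a(\mathbf{x}^m;\lambda)$. Hence $L'_{\mathbf z}(\lambda)$ is the left side of (4), and

$$\frac{d}{d\lambda}U^a(\mathbf{x}^m;\lambda)=\sum_i q_i(\mathbf{x}^m;\lambda)(u_i^m)^2-U^a(\mathbf{x}^m;\lambda)^2 .$$

This is a variance, so it is nonnegative. Since every $q_i$ is positive, it is positive at any step with $u^m_{\min}<u^m_{\max}$. Thus $G$ is strictly increasing and, because $\sum_i z_i^m\ge N^m>0$, the function $L'_{\mathbf z}$ is strictly decreasing. In particular, $\lambda$ maximizes $L_{\mathbf z}$ exactly when (4) holds.

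The distribution in (1) concentrates on the worst targets as $\lambda\to-\infty$ and on the best targets as $\lambda\to+\infty$. The continuous function $G$ therefore has limits $A$ and $B$, so its range is $(A,B)$. ∎

### Proof of Theorem 1

*Proof. Step 1: full datasets suffice.* Suppose a feasible $\mathbf z$ induces $\lambda$. Let $s^m=(f+1)N^m-\sum_i z_i^m\ge0$ be the unused budget at step $m$, and add $s^mq_i(\mathbf{x}^m;\lambda)$ to each $z_i^m$. The new dataset is full. It still satisfies (4), and so still induces $\lambda$, because

$$\sum_i q_i(\mathbf{x}^m;\lambda)\big[u_i^m-U^a(\mathbf{x}^m;\lambda)\big]=0\quad\forall m.$$

*Step 2: invert $G$.* The full datasets are those of the form $\mathbf z=\mathbf n+\mathbf d$, where $d_i^m\ge0$ and $\sum_i d_i^m=fN^m$. For these, (4) reads

$$(f+1)\,G(\lambda)=W(\mathbf n)+W(\mathbf d).$$

Since $u^m_{\min}\le u_i^m\le u^m_{\max}$, we have $fA\le W(\mathbf d)\le fB$. Every value in this range occurs: at each step, placing a fraction $t\in[0,1]$ of the added attacks on a best target and the rest on a worst target gives $W(\mathbf d)=(1-t)fA+tfB$. Thus $\lambda$ is in the deception space if and only if (7) holds.

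Under (3), $W(\mathbf n)=G(\lambda^{\text{true}})\in(A,B)$. Both bounds in (7) then lie in $(A,B)$, so each has exactly one preimage under $G$. Equations (5) and (6) say precisely that $\lambda^{\text{learnt}}_{\min}$ and $\lambda^{\text{learnt}}_{\max}$ are these preimages. As $G$ is strictly increasing, (7) is equivalent to $\lambda^{\text{learnt}}_{\min}\le\lambda\le\lambda^{\text{learnt}}_{\max}$. ∎

### Proof of Corollary 1

*Proof.* Substitute $W(\mathbf n)=G(\lambda^{\text{true}})$ into (7). Both bounds increase strictly with $\lambda^{\text{true}}$, and so do their preimages under $G$. Rearranging (7) at $\lambda=\lambda^{\text{learnt}}$ gives the second claim. ∎

### Proof of Corollary 2

*Proof.* We established (7) before invoking (3). If $A<W(\mathbf n)<B$, the last paragraph of the proof of Theorem 1 applies with $W(\mathbf n)$ in place of $G(\lambda^{\text{true}})$.

If $W(\mathbf n)=B$, the upper bound in (7) equals $B$ and holds for every $\lambda$. When $f>0$, the lower bound lies in $(A,B)$, which gives a closed half-line unbounded above. When $f=0$, the lower bound equals $B$, and no real $\lambda$ satisfies it. The case $W(\mathbf n)=A$ is symmetric. ∎
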